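# Wait or Add Local Noise: Limits of Buffered Aggregation with Unpredictable Clients and No Trusted Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Buffered asynchronous federated learning aims to take a server step after every few uploads, at any concurrency, while keeping the privacy of secure aggregation. We show that cryptography alone cannot deliver both when clients reach the server at independent, unpredictable times and a random $\gamma$ fraction of them share their state with an honest-but-curious server. For every protocol without an online trusted party, this coalition can reconstruct the recent updates individually. Its total squared error is at most a constant times the squared error of the released sum. Consequently, for $\epsilon\le1$ and small $\delta$, differential privacy for these updates costs as much as in the local model, up to constants.

For small buffers and clients that make one download and one upload, we determine the least latency of secure aggregation at concurrency $C$. It is asymptotically $C\ln\frac1{1-\gamma}$ client trips under exponential delays. It is $\Theta(C/\sqrt{\log C})$, with a sharp constant, under half-normal delays, and $\widetilde\Theta(\sqrt C)$ under uniform delays.

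## 1 Introduction

In cross-device federated learning (FL), a server trains a model from updates computed on intermittently connected devices. FedBuff (Nguyen et al., 2022) collects these updates in order of arrival and reveals the sum of every $K$ of them. Its design rests on the freedom to choose $K$ far below the concurrency $C$, for example $K=10$ at $C=1000$. Its authors propose implementing the buffer either in a trusted execution environment (TEE) or cryptographically. We ask how far the second option can go. It faces two challenges.

**Challenge 1: Latency.** A small buffer is useful only if it can be opened soon after it fills. Cryptographic buffers call on other clients (So et al., 2021) or on an online trusted authority (Wang et al., 2024) to remove the masks. One would like to avoid both the wait and the authority.

**Challenge 2: Noise.** A trusted buffer provides differential privacy (DP) with one unit of noise per sum, whereas local DP needs one unit per update. Even if exact secure aggregation must be slow, a fast protocol might retain much of this saving.

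**Our approach: replays.** If nobody can predict which clients will report next, then the colluding clients could plausibly be the next to report. The server can therefore finish the protocol privately with them, once from just before an honest upload and once from just after. We arrange these two continuations to be outcomes of a single martingale step. The reconstruction errors of all recent uploads are then charged to the error of one aggregate.

**Contributions.** We assume independent client schedules, a random $\gamma$-coalition, and no online trusted party.

- We give a black-box reconstruction attack (Theorem 1). It applies when each client's chance of reaching the server before the release is below $\gamma$ by a margin. The protocol may use any offline setup, any cryptography and any number of contacts per client.
- Under the same condition, we prove local-model lower bounds on the noise (Theorem 2). For unbiased protocols that open a small buffer quickly, the bound has the leading constant of the best local randomizer.
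- For clients with one download and one upload, we give protocols that match these bounds (Theorem 3 and Corollary 1). We treat the three delay distributions of the FedBuff experiments, with a gap of $\sqrt{\log C}$ remaining for uniform delays. Under exponential delays, with fixed dimension, fixed $\epsilon\le1$, fixed $\gamma<1/4$ and inverse-polynomial $\delta$, an up-to-date private running sum has optimal squared error $\Theta(C)$. A trusted buffer achieves $O(\log^3C)$.

## 2 Background

**Schedules.** There are $m$ clients, and time is divided into ticks. Tick $s$ has one *slot* $u=(s,j)$ for each client $j$, and slots are ordered lexicographically. A random *schedule* specifies which slots are *contacts*. All parties may know the past schedule. Contacts represent every moment at which a client can be reached, and a protocol is free to ignore some of them.

**Protocols.** A dealer gives the server and the clients arbitrary correlated initial states, and then leaves. At a contact $u$, the client obtains an input $x_u$ in the unit ball of $\mathbb R^d$, such as a clipped model update. It then runs an arbitrary interactive session with the server. No other state changes.

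At a deadline, the server outputs an estimate $Y$ of
$$S=\sum_u a_ux_u ,$$
where the sum is over contacts up to the deadline. The weight $a_u\in[0,1]$ is a function of the schedule up to and including $u$. This covers the sum of a buffer, staleness-weighted sums, and the running sums used by DP-FTRL (Kairouz et al., 2021). Downloads have weight zero. The error is
$$\mathrm{Err}=\mathbb E_{\text{schedule}}\ \sup_{\text{inputs}}\ \mathbb E\big[\|Y-S\|^2\mid\text{schedule}\big].$$
A protocol is *unbiased* if $\mathbb EY=S$ for every possible schedule and all inputs.

**Threat model.** Each client joins the coalition independently with probability $\gamma\in(0,1)$. Everyone follows the protocol. The coalition's *view* consists of the schedule so far and all past states and messages of the server and the members.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private* if the following holds for every possible initial segment of the schedule and every client $j$. Given that $j$ is not a member, with probability at least $1-\delta$ the coalition is *good*, meaning that
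$$\Pr[\text{view}\in E\mid x]\le e^\epsilon\Pr[\text{view}\in E\mid x']+\delta$$
for all events $E$ and all input sequences $x,x'$ that differ in one input of $j$.

Privacy under replacing an input by zero implies this notion with parameters $2\epsilon$ and $(1+e^\epsilon)\delta$.

## 3 The Replay Attack on Buffered Aggregation

Fix a *window* of ticks $(t_0,t_1]$ of length $w$, a deadline $t_1+\ell$, and a parameter $\theta\in(0,1]$. For a client $i$ and a tick $s\in[t_0,t_1]$, let $U$ be the tick of its first contact after $s$. Conditionally on its contacts up to $s$, define
$$\pi_i(s)=\tfrac1\theta\Pr[U\le t_1]+\Pr[t_1<U\le t_1+\ell].\tag{1}$$
Assumption 2 below will require $\pi_i(s)\le\gamma$.

**Candidates.** We generate the schedule in an equivalent way. At the end of tick $t_0$, and after each of its contacts in the window, a client draws a *candidate* tick. The candidate equals $t$ with probability $\Pr[U=t]/\theta$ if $t\le t_1$, and with probability $\Pr[U=t]$ if $t_1<t\le t_1+\ell$. Otherwise it is $\infty$.

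- At a candidate in the window, the client tosses a coin. On heads, which has probability $\theta$, it makes contact. On tails, it stays silent through the deadline.
- At a finite candidate after the window, it makes contact and then follows its original conditional law.
- If the candidate is $\infty$, it stays silent through the deadline.

Up to the deadline, the resulting schedule has the original law. A client is *pending* while it holds a finite candidate that has not been reached. A contact in the window is *final* if the candidate drawn after it is $\infty$.

**Replays.** A *replay* from slot $u$ takes a server state, the schedule so far, and a set $P$ of clients with their states. It treats exactly the members of $P$ as pending and draws their candidates conditionally on being pending. It then simulates the protocol to the deadline with freshly drawn inputs, and returns $Y-\sum_{v>u}a_vx_v$. Clients outside $P$ are silent, so their secrets are not needed.

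> **Algorithm 1: Replay attack on a contact $u$ of client $j$**
>
> 1. For each $i\ne j$, compute $\pi_i=\pi_i(s)$, where $s$ is the last tick whose slot for $i$ precedes $u$.
> 2. Form $P$ by keeping each colluding client $i\ne j$ independently with probability $\pi_i/\gamma$.
> 3. Average $R$ independent replays from the server state just after $u$.
> 4. Average $R$ independent replays from the server state just before $u$, with slot $u$ left empty.
> 5. Output the first average minus the second, and call it $\hat x_u$.

The attack sends no messages, and it does not depend on whether $j$ colludes.

## 4 Lower Bound Analysis

**Notation.** We write $c,c_0$ for positive constants. Sums over $u$ in this section run over the window.

**Assumption 1** (Independent clients). The contact processes of different clients are independent and have known laws. They are independent of the setup, the protocol's coins and the coalition.

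**Assumption 2** (Unpredictability). We have $\pi_i(s)\le\gamma$ for every client $i$, every $s\in[t_0,t_1]$, and every possible history of that client's contacts.

**Remark.** Suppose that in each tick of $(t_0,t_1+\ell]$, each client makes contact with conditional probability at most $1-e^{-\lambda}$. Then $\pi_i(s)\le\lambda w/\theta+1-e^{-\lambda\ell}$. So Assumption 2 holds with
$$\theta=\frac{\lambda w}{\gamma-1+e^{-\lambda\ell}}\tag{2}$$
whenever this number lies in $(0,1]$.

**Theorem 1** (Reconstruction). *Let Assumptions 1 and 2 hold. Let each input $x_u$ be drawn with fresh randomness from a known law that depends only on the schedule up to $u$. Then every protocol satisfies the following.*

*(a) If $\theta<1$, then*
$$\mathbb E\sum_{\text{contacts }u}\|\hat x_u-a_ux_u\|^2\le\frac{1+m/R}{(1-\theta)(1-\gamma)}\ \mathbb E\|Y-S\|^2 .$$

*(b) Let $u$ be the first contact with nonzero weight. A single replay from step 3 returns exactly $a_ux_u$ with probability at least*
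$$\Pr[u\text{ is in the window}]-\frac{\Pr[Y\ne S]}{1-\gamma}.$$

Let $V(\epsilon,\delta)$ be the infimum of $\mathbb E\|\mathcal A(x)-x\|^2$, for $x$ uniform on the unit sphere, over unbiased $(\epsilon,\delta)$-DP local randomizers $\mathcal A$ on the sphere.

**Theorem 2** (Local noise is necessary). *Let Assumptions 1 and 2 hold with $\theta<1$, and set*
$$n=(1-\theta)(1-\gamma)\ \mathbb E\sum_{\text{contacts }u}a_u^2,\qquad\kappa=\min(\epsilon,\epsilon^2)+\delta d .$$
*For an absolute constant $c>0$, every $(\epsilon,\delta)$-private protocol satisfies:*

*(a) $\mathrm{Err}\ge n(1-2\delta)/(1+e^\epsilon)$;*

*(b) $\mathrm{Err}\ge c\min\{n^2,\ nd/\kappa\}$, if $\kappa\le cd$;*

*(c) $\mathrm{Err}\ge nV(\epsilon,2\delta)$, if the protocol is unbiased.*

*If every contact with nonzero weight is its client's last, the factor $1-\gamma$ can be omitted from $n$.*

The proofs are in Appendices A and B. We note several consequences.

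**Comparison with local DP.** For $\epsilon\le1$ and $\delta\le\epsilon^2/(4d)$, every dimension satisfies
$$\mathrm{Err}=\Omega\big(\min\{n^2,\ nd/\epsilon^2\}\big).\tag{3}$$
Indeed, either (b) applies, or $d/\epsilon^2=O(1)$ and (a) applies. For a buffer with $n=\Theta(K)$, the two terms are attained by outputting zero and by local randomization (Duchi et al., 2018). A trusted buffer has error $O(d\log(1/\delta)/\epsilon^2)$ for every $K$.

**Computational privacy.** With $R=m$, the attack runs the protocol's programs $2m$ times. The proofs of (a) and (b) use privacy only for threshold tests on $\langle\hat x_u,v\rangle$ and $|\langle\hat x_u,v\rangle|/\|\hat x_u\|$. These bounds therefore persist, up to a factor of two, when privacy is required only against efficient tests and replays can be sampled efficiently.

**Effect of extra interaction.** Helper committees and additional rounds are covered as long as Assumption 2 holds. What matters is how quickly or predictably a client can be reached. If clients stay connected and answer quickly, $\lambda$ in (2) is large and the window shrinks accordingly.

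## 5 Matching Protocols

**Traffic model.** Each client downloads at an independent uniform tick in $\{1,\dots,m\}$, uploads after an independent delay $D\ge1$, and has no other contact. A tick thus corresponds to one client trip, and the concurrency $C$ is the mean delay, up to rounding. Training takes place during ticks $[m/4,m/2]$.

We take $C$ large and $C^2\le m\le C^{O(1)}$. A client is *in flight* between its two contacts, and its *age* is the time since its download. All windows, lags and committee ages below are $O(C\log C)$.

Buffers are consecutive groups of $K$ uploads. A protocol has *latency* $h$ if, for each training tick $t_0$, it outputs its estimate for the first buffer opened after $t_0$ by tick $t_0+h$.

**Committees chosen by age.** Fix a set $A$ of ages, a constant $\eta\in(0,1)$, and integers $w,\ell$. Put
$$q=\sum_{y\in A}\Pr[D>y],\qquad q'=\sum_{y\in A}\Pr[y+w<D\le y+w+\ell].$$
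The committee $Q_s$ consists of the clients in flight at the end of tick $s$ with age in $A$, truncated to at most $(1+\eta/4)q$ members. Shares are Shamir shares of degree $r=\lfloor(\gamma+\eta/2)q\rfloor$. They are stored at the server, encrypted with pairwise one-time pads from the dealer.

> **Algorithm 2: Committee buffer**
>
> 1. A buffer that opens in tick $s+1$ is assigned the committee $Q_s$.
> 2. Each of its $K$ uploaders shares its update among $Q_s$.
> 3. A member of $Q_s$ that uploads after the buffer is full also returns the sum of its $K$ shares.
> 4. The server interpolates the buffer sum from $r+1$ replies.

**Theorem 3.** *In the traffic model, suppose that $q'\ge(\gamma+\eta)q$ and $q,w\ge c\log(m/\delta)$, where $c=c(\eta)$ is large enough.*

*(a) If $K\le w/4$ and the inputs lie on a finite grid, Algorithm 2 returns the exact sum with latency $2w+\ell$, except with probability $1/m$. For every schedule, with probability at least $1-\delta$ over the coalition, the view can be simulated from the members' inputs and the buffer sums.*

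*(b) If $w=\ell$, $\gamma<1/4$ and $\epsilon\le1$, there is an $(\epsilon,\delta)$-private protocol that estimates the sum of all training uploads so far, at every training tick, with*
$$\mathrm{Err}=O\big((w+\log^2m\,\log(2/\delta))\,d/\epsilon^2\big).$$

The proof is in Appendix C.

## 6 Delay Distributions

Nguyen et al. (2022) evaluate FedBuff under exponential, half-normal and uniform delays, and find similar speedups. A cryptographic buffer separates the three cases. In each case, let $D$ be the ceiling of a variable with integer mean $C$, and define $h^*$ as follows.

| Delay distribution | Critical latency $h^*$ |
|---|---|
| Exponential | $C\ln\frac1{1-\gamma}$ |
| Half-normal | $\frac{\sqrt\pi}{2}\frac{C}{\sqrt{\ln C}}\ln\frac1{1-\gamma}$ |
| Uniform on $[0,2C]$ | $\sqrt C$ |

Fix $\gamma,\zeta\in(0,1)$. Call a latency *short* if it is at most $(1-\zeta)h^*$ in the first two cases, or $o(h^*)$ in the third.

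**Corollary 1.** *In the traffic model, let $C\to\infty$ with $K=o(h^*)$.*

*(a) Suppose a protocol with short latency returns the exact buffer sum with probability $1-o(1)$, on inputs drawn as in Theorem 1. Then the coalition recovers the buffer's first update with probability $1-o(1)$. Conversely, for $\delta\ge C^{-O(1)}$, the guarantees of Theorem 3(a) are achievable with latency $(1+\zeta)h^*$ in the first two cases and $O(\sqrt{C\log C})$ in the third.*

*(b) Every unbiased $(\epsilon,\delta)$-private protocol with short latency has $\mathrm{Err}\ge(1-o(1))\,K\,V(\epsilon,2\delta)$ for the buffer sum.*

*(c) Let $\epsilon\le1$, $C^{-O(1)}\le\delta\le\epsilon^2/(4d)$ and $d/\epsilon^2\le h^*$. Every $(\epsilon,\delta)$-private protocol that estimates the current running sum at every tick has $\mathrm{Err}=\Omega(h^*d/\epsilon^2)$ at some tick. For $\gamma<1/4$, this is attained up to a constant in the first two cases and up to $O(\sqrt{\log C})$ in the third.*

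The proof is in Appendix D. Implied constants may depend on $\gamma$ and on the exponents bounding $m$ and $1/\delta$.

**Choice of $K$.** Under exponential delays with $C=1000$ and $\gamma=0.1$, the critical latency is about 105 trips. This is ten times the time needed to fill a buffer with $K=10$, and the ratio grows linearly with the concurrency.

**Noise at short latency.** For $\delta=0$ and unit-norm updates, applying the optimal local randomizer (Asi et al., 2022) to each update gives error $KV(\epsilon,0)$. The proof of (b) uses only unit-norm inputs. A fast unbiased cryptographic buffer therefore cannot improve even the leading constant.

**Running sums.** In the regime of (c), tree aggregation in a TEE has error $O(d\log^3C/\epsilon^2)$. Removing the TEE makes the error polynomial in $C$ for all three distributions.

## 7 Related Work

**Asynchronous secure aggregation.** So et al. (2021) unmask each buffer in a recovery phase involving other users. Karthikeyan and Polychroniadou (2024) use a committee, and Wang et al. (2024) use a trusted authority that issues keys at upload time. Ball et al. (2024) implement DP-FTRL with an untrusted server, using synchronous cohorts announced in advance. Each relies on promptly reachable helpers, predictable participants or online trust, and our lower bounds explain why.

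Our protocols use known components: committee recovery as above, secret sharing (Shamir, 1979), resharing (Desmedt and Jajodia, 1997), and tree aggregation (Dwork et al., 2010; Chan et al., 2011). What we add is the choice of committee by age and the resulting thresholds.

**Residual functions.** The closest antecedent of the attack is due to Halevi et al. (2011). They observe that in a one-pass protocol, a server colluding with the last parties can evaluate the function on any inputs of theirs. Theorem 1(b) adapts this observation to a random coalition, which need not contain the clients that actually come next. Theorem 1(a) handles arbitrary noise, including noise hidden by cryptography. Martingales of a protocol's expected output go back to Cleve and Impagliazzo (1993).

**Lower bounds for distributed DP.** Beimel et al. (2008) and Chan et al. (2012) prove local-model error for summation under information-theoretic privacy and restricted communication. Encrypted communication through the server evades such bounds. Amin et al. (2020) relate local DP to privacy against repeated intrusions that expose an algorithm's entire state. Our coalition sees only a small fraction of the client states, and we know of no earlier local-model bound in this setting that survives arbitrary cryptography. The last step of Theorem 2(b) is a score attack in the style of Cai et al. (2023).

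## 8 Conclusions

With unpredictable clients and a small random coalition, a cryptographic buffer must either wait or pay for local DP. In the traffic models considered here, the necessary wait grows polynomially with the concurrency, however small the buffer. A TEE avoids this dependence as long as the server cannot rewind it. Correlated client schedules, and the logarithmic gap for uniform delays, remain open.

# Appendix

## A Proof of Theorem 1

Generate the schedule by candidates. For a slot $u$ of client $j$ in the window, let $P_u$ be the set of other clients pending at $u$. Let $I_u$ indicate that $u$ is a final contact.

**Lemma 1.** *Condition on the schedule up to and including a contact $u$. The events $\{i\in P_u\}$, for $i\ne j$, and $\{I_u=1\}$ are independent. The former have probabilities $\pi_i\le\gamma$, and the latter has probability at least $1-\gamma$.*

*Proof.* The conditioning is a product event over clients, so it preserves their independence. Fix $i\ne j$, take $s$ as in Algorithm 1, and consider the most recent candidate draw of $i$. Let $U$ be its first contact after that draw. Being pending at $u$ implies $U>s$, and at the time of the draw it has probability
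$$\tfrac1\theta\Pr[s<U\le t_1]+\Pr[t_1<U\le t_1+\ell].$$
Dividing by $\Pr[U>s]$ gives $\pi_i(s)$. The new candidate of $j$ is finite with probability at most $\gamma$, by Assumption 2. ∎

For the next lemma and for Appendix B, we allow the law of $x_u$ to depend on $I_u$ as well as on the schedule up to $u$. Replays use the same input rule. Let $X_u$ be the output of steps 3–5 of Algorithm 1 with $P=P_u$.

**Lemma 2.** *If $\theta<1$, then*
$$\sum_u\mathbb E\big[I_u\|X_u-a_ux_u\|^2\big]\le\frac{1+m/R}{1-\theta}\ \mathbb E\|Y-S\|^2 .$$

*Proof.* Put $Z=Y-S$, and assume $\mathbb E\|Z\|^2<\infty$. Let $\mathcal F_u^-$ be generated by:

- the whole execution before $u$, including all secrets and inputs;
- the sets of pending clients at all earlier moments;
- which slots up to and including $u$ are candidates.

Let $\mathcal F_u^+$ also contain what happens at $u$, including whether its client is pending afterwards. These $\sigma$-fields increase along the slots. With $M_u^\pm=\mathbb E[Z\mid\mathcal F_u^\pm]$, orthogonality of martingale increments gives
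$$\sum_u\mathbb E\|M_u^+-M_u^-\|^2\le\mathbb E\|Z\|^2.\tag{4}$$

About a pending candidate, $\mathcal F_u^+$ reveals only that it is finite and has not been reached. Hence, given $\mathcal F_u^+$, the rest of the execution is distributed as a replay with the currently pending clients.

Suppose $u$ is a candidate slot. After tails, and also after a final contact, the pending set is exactly $P_u$. Let $\varphi^1$ and $\varphi^0$ be the means of the replays in steps 3 and 4, and put $S_{<u}=\sum_{v<u}a_vx_v$. Then
$$M_u^+=\begin{cases}\varphi^0-S_{<u}&\text{on tails},\\ \varphi^1-S_{<u}-a_ux_u&\text{on a final contact}.\end{cases}$$

The first expression is $\mathcal F_u^-$-measurable. Define $\Gamma_u=M_u^+-(\varphi^0-S_{<u})$. This vanishes on tails, which has conditional probability $1-\theta$. By Cauchy–Schwarz,
$$\|\mathbb E[\Gamma_u\mid\mathcal F_u^-]\|^2\le\theta\,\mathbb E[\|\Gamma_u\|^2\mid\mathcal F_u^-].$$
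Since $M_u^+-M_u^-=\Gamma_u-\mathbb E[\Gamma_u\mid\mathcal F_u^-]$, it follows that
$$\mathbb E[\|M_u^+-M_u^-\|^2\mid\mathcal F_u^-]\ge(1-\theta)\,\mathbb E[\|\Gamma_u\|^2\mid\mathcal F_u^-].$$
On a final contact, $\Gamma_u=\varphi^1-\varphi^0-a_ux_u$. So (4) yields
$$\sum_u\mathbb E\big[I_u\|\varphi^1-\varphi^0-a_ux_u\|^2\big]\le\frac{\mathbb E\|Z\|^2}{1-\theta}.\tag{5}$$

It remains to bound the sampling error. Using $R$ replays adds $(v^1_u+v^0_u)/R$ to the squared error, where $v^1_u$ and $v^0_u$ are the conditional variances of $Z$ after the final contact and after tails. Let $J_u$ indicate tails at $u$. Given $\mathcal F_u^-$, a final contact is at most $\theta/(1-\theta)$ times as likely as tails. Therefore
$$\sum_u\mathbb E[I_u(v_u^1+v_u^0)]\le\frac1{1-\theta}\,\mathbb E\Big[\|Z\|^2\sum_u(I_u+J_u)\Big].$$
Each client has at most one slot that is a final contact or tails, so the inner sum is at most $m$. Dividing by $R$ and adding (5) proves the lemma. ∎

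*Proof of Theorem 1.* Here the input laws depend only on the schedule. Given the schedule up to a contact $u$, the execution through $u$ is therefore independent of $(P_u,I_u)$ and of the coalition. By Lemma 1, the set $P$ in Algorithm 1 has the law of $P_u$, and $P_u$ is independent of $I_u$. Thus $(x_u,\hat x_u)$ has the law of $(x_u,X_u)$ conditioned on $I_u=1$. That event has probability at least $1-\gamma$, so (a) follows from Lemma 2.

For (b), condition on an initial segment of the schedule that ends at the first weighted contact $u$, with $u$ in the window. Since $S_{<u}=0$, the replay returns $a_ux_u$ exactly when the simulated execution has $Y=S$. Under this conditioning, it fails with probability
$$\Pr[Y\ne S\mid I_u=1]\le\Pr[Y\ne S]/(1-\gamma).$$
These initial segments are disjoint events, and summing over them gives (b). ∎

## B Proof of Theorem 2

**Lemma 3.** *Condition on the schedule up to $u$ and on $I_u=1$. If the protocol is $(\epsilon,\delta)$-private, then $x_u\mapsto X_u$ is an $(\epsilon,2\delta)$-DP local randomizer.*

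*Proof.* Enlarge $P_u$ to a set $T$ by adding each $i\notin P_u\cup\{j\}$ independently with probability $(\gamma-\pi_i)/(1-\pi_i)$. By Lemma 1, $T$ is distributed as a coalition that excludes $j$. It is therefore good with probability at least $1-\delta$.

Condition further on $P_u$, $T$ and the earlier inputs. These are independent of $x_u$, the setup and the protocol's coins. Now $X_u$ is a randomized function of the view of $T$, so it is $(\epsilon,\delta)$-DP whenever $T$ is good. Averaging gives the claim. ∎

For $\nu\in[-\frac12,\frac12]^d$, let $\mathcal D_\nu$ be the law of $x=\xi/\sqrt d$, where the $\xi_k\in\{\pm1\}$ are independent with means $\nu_k$. Its score $\psi$ has independent coordinates $\psi_k=\xi_k/(1+\nu_k\xi_k)$. They satisfy $\mathbb E\psi_k=0$ and $|\psi_k|\le2$.

**Lemma 4.** *If $X$ is the output of an $(\epsilon,2\delta)$-DP local randomizer on $x\sim\mathcal D_\nu$, then $\mathbb E\langle X,\psi\rangle\le\sqrt{c_0\kappa\,\mathbb E\|X\|^2}$ for an absolute constant $c_0$.*

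*Proof.* Let $\psi'$ be an independent copy of $\psi$. By privacy, any event has probabilities $p$ under $(X,\psi)$ and $p'$ under $(X,\psi')$ that satisfy $p\le e^\epsilon p'+2\delta$ and $p'\le e^\epsilon p+2\delta$. Put $\rho^2=\mathbb E\|X\|^2$.

Suppose $\epsilon\le1$. Let $W=\langle X,\psi\rangle$ and $W'=\langle X,\psi'\rangle$. Then $\mathbb EW'=0$ and $\mathbb E|W'|\le2\rho$, and both second moments are at most $4d\rho^2$. Clipping to $[-B,B]$ changes each mean by at most $4d\rho^2/B$. Integrating the tail inequalities for the clipped positive and negative parts gives
$$\mathbb EW\le2(e^\epsilon-1)\rho+4\delta B+8d\rho^2/B .$$
Optimizing over $B$ gives $\mathbb EW=O\big((\epsilon+\sqrt{\delta d})\rho\big)$.

Suppose $\epsilon>1$. Let $W=\langle X,\psi\rangle/\|X\|$, with $W=0$ when $X=0$, and define $W'$ likewise. Hoeffding's inequality gives $\Pr[W'^2>y]\le2e^{-y/8}$, and $W^2\le4d$ always. Thus
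$$\mathbb EW^2\le\int_0^\infty\min\{1,2e^{\epsilon-y/8}\}\,dy+8\delta d=O(\epsilon+\delta d).$$
Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 2.* Put $N=\mathbb E\sum_uI_ua_u^2$. Lemma 1 gives $(1-\theta)N\ge n$. If weighted contacts are always last contacts, then they are always final, and the factor $1-\gamma$ is not needed. Every input rule satisfies $\mathbb E\|Y-S\|^2\le\mathrm{Err}$, which we may assume finite.

**(a)** Draw the inputs uniformly from $\pm e_1$. By Lemma 3, guessing $x_u$ from the sign of $\langle X_u,e_1\rangle$ fails with probability at least $(1-2\delta)/(1+e^\epsilon)$. A failure implies $\|X_u-a_ux_u\|^2\ge a_u^2$. Apply Lemma 2 and let $R\to\infty$.

**(c)** Draw the inputs uniformly from the sphere. Together with the real past, each replay is an execution on a possible schedule. Its setup and coins are independent of that schedule and of the inputs. Under the conditioning of Lemma 3, unbiasedness therefore gives $\mathbb E[X_u\mid x_u]=a_ux_u$.

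For $a_u>0$, the map $x_u\mapsto X_u/a_u$ is then an unbiased $(\epsilon,2\delta)$-DP randomizer. So the left side of Lemma 2 is at least $NV(\epsilon,2\delta)$. Let $R\to\infty$.

**(b)** For $\mu\in[-\frac12,\frac12]^d$, give each final contact an input from $\mathcal D_{a_u\mu}$, and give every other contact the input zero. The law of the candidates and the schedule does not depend on $\mu$, so $F(\mu)=\mathbb E_\mu Y$ is a polynomial. Since $\mathbb E_\mu S=N\mu/\sqrt d$, we have
$$\|F(\mu)-N\mu/\sqrt d\|\le\sqrt{\mathrm{Err}}.$$

The density $p(\mu)=\prod_k2\cos^2(\pi\mu_k)$ vanishes on the boundary of the cube, and $\int p\,\|\nabla\log p\|^2=4\pi^2d$. Integration by parts gives
$$\int p\ \mathrm{div}F\ge N\sqrt d-2\pi\sqrt{d\,\mathrm{Err}} .$$
If $\mathrm{Err}\ge(N/4\pi)^2$, we are done. Otherwise fix $\mu$ with $\mathrm{div}F(\mu)\ge N\sqrt d/2$.

Differentiating the likelihood of the inputs gives
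$$\mathrm{div}F(\mu)=\sum_u\mathbb E[I_ua_u\langle Y,\psi_u\rangle].$$
Given $\mathcal F_u^-$ and $I_u=1$, the score $\psi_u$ has mean zero and is independent of $\varphi^0$ and of the later schedule and inputs. We may therefore subtract $\varphi^0+\sum_{v>u}a_vx_v$ from $Y$. Conditioning on $\mathcal F_u^+$ turns the result into $\varphi^1-\varphi^0$, which is the conditional mean of $X_u$.

Lemmas 3 and 4, Cauchy–Schwarz, and Lemma 2 with $R=m$ now give
$$\frac{N\sqrt d}2\le\sum_u\mathbb E[I_ua_u\langle X_u,\psi_u\rangle]\le\sqrt{c_0\kappa N\sum_u\mathbb E[I_u\|X_u\|^2]}\le\sqrt{c_0\kappa N}\Big(\sqrt N+\sqrt{\tfrac{2\,\mathrm{Err}}{1-\theta}}\Big).$$
If $c_0\kappa\le d/16$, rearranging yields $\mathrm{Err}\ge(1-\theta)Nd/(32c_0\kappa)$. ∎

## C Proof of Theorem 3

**Counts.** Before truncation, $|Q_s|$ is a sum of independent indicators with mean $q$. The number of its members that upload in $(s+w,s+w+\ell]$ is such a sum with mean $q'$. The number of uploads in $(s,s+w]$ is such a sum with mean $(1-o(1))w$. By Chernoff bounds and a union bound, with probability at least $1-m^{-2}$ the following hold for all relevant $s$:

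- $Q_s$ is not truncated;
- at least $r+1$ of its members upload in $(s+w,s+w+\ell]$;
- the interval $(s,s+w]$ contains between $w/2$ and $2w$ uploads.

For every fixed schedule, the number of colluders in $Q_s$ has mean at most $(\gamma+\eta/4)q$. So with probability at least $1-\delta/2$, every committee has at most $r$ colluders.

**(a)** Work in a prime field large enough to hold a buffer sum. Since $w/2\ge2K$, the first buffer opened after $t_0$ is full by $t_0+w$. Its committee is $Q_s$ for some $s\in[t_0,t_0+w)$, and it supplies $r+1$ replies by $t_0+2w+\ell$.

The values of an honest sharing polynomial at up to $r$ colluders' points are uniform and independent of its secret. If the buffer has an honest uploader, the summed polynomial is uniform subject to its values at those points and at zero. Otherwise the coalition already knows it. In both cases the view can be simulated as claimed.

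**(b)** Divide training into blocks of $w$ ticks, and let $Q^b$ be the committee chosen at the start of block $b$. Each block lies in at most $L=O(\log m)$ dyadic intervals of blocks. For every dyadic interval $J$ and every $b\in J$, do the following with fresh randomness.

1. Each uploader in block $b$ shares its input among $Q^b$. If $b$ is the last block of $J$, it first adds noise $\mathcal N(0,4\sigma_0^2I/w)$.
2. A member of $Q^b$ that uploads in block $b+1$ adds up the shares it received in step 1. If $b-1\in J$, it also adds the Lagrange combination of the reshared values from the first $r+1$ responding members of $Q^{b-1}$. It now holds a share of the sum over $J$ through block $b$.
3. If $b$ is the last block of $J$, the member sends this share to the server. Otherwise it reshares it among $Q^{b+1}$.

At the end of each block, the protocol halts if the block had fewer than $w/2$ or more than $2w$ uploads, or if fewer than $r+1$ expected responses arrived. After halting it outputs zero. Halting depends only on the schedule, and it contributes at most $m^2\cdot m^{-2}$ to the error.

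Each uploader also sends an unbiased $\epsilon/2$-DP local report. Such a randomizer exists on the unit ball with squared error $O(d/\epsilon^2)$ (Duchi et al., 2018). During block $b+2$, the server covers blocks $1,\dots,b$ with at most $L$ opened sums, and it uses local reports for the later uploads. Its error is $O(Ld\sigma_0^2+wd/\epsilon^2)$.

We turn to privacy. Since $\gamma<1/4$, with probability at least $1-\delta/2$ every block with at least $w/2$ uploads has at least $w/4$ honest uploaders. As in (a), the values that colluders receive from honest sharings and resharings are uniform. Each opened polynomial has a fresh honest polynomial as a summand, so it is uniform subject to its value at zero and the colluders' shares. The view can therefore be simulated from the colluders' inputs, the local reports, and the honest parts of the noisy sums.

Each such sum has Gaussian noise of variance at least $\sigma_0^2$ per coordinate, and their joint $\ell_2$ sensitivity is at most $2\sqrt L$. At sensitivity $\Delta$, the Gaussian mechanism is $(\epsilon/2,\delta/2)$-DP with variance $O(\Delta^2\log(2/\delta)/\epsilon^2)$ (Dwork and Roth, 2014). Taking $\sigma_0^2=\Theta(L\log(2/\delta)/\epsilon^2)$ and composing with the local reports gives the claimed privacy and error.

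It remains to account for the finite field. Values are rounded to a grid of mesh $\beta$ before sharing. For each sum, single out one honest client that adds noise. The sum of the rounded honest values is the rounding of their exact sum plus a vector of norm at most $m\beta\sqrt d$, and this vector is independent of that client's Gaussian. For polynomially small $\beta$, these shifts change the joint law by at most $\delta/10$ in total variation, which the remaining privacy slack absorbs.

Reduction modulo the prime is post-processing. If the field represents the range $[-2m,2m]$, wrap-around increases the error in a coordinate by at most a factor of three. ∎

## D Proof of Corollary 1

**Hazard bounds.** A client that has not yet downloaded does so in a given tick with probability $O(1/m)$, which is below every rate used here. For clients in flight, we condition on an event $G$ that excludes very old clients at tick $t_0$. This is a product event over clients, so Assumption 1 and privacy are preserved. The unconditional error is at least $\Pr[G]$ times the conditional error.

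- *Exponential.* No conditioning is needed, and $\lambda=1/C$.
- *Half-normal.* Let $\sigma=C\sqrt{\pi/2}$ and $z=\sqrt{2\ln C}$. Let $G$ exclude ages of at least $\sigma z$. The expected number of such clients is at most $\sum_{y\ge\sigma z}e^{-y^2/2\sigma^2}=O(1/z)$, so $\Pr[G]=1-o(1)$. The hazard at age $\sigma x$ is increasing and lies between $x/\sigma$ and $(x+1/x)/\sigma$. Over the next $O(h^*)$ ticks we may therefore take $\lambda=(1+o(1))z/\sigma$.
- *Uniform.* Let $G$ exclude ages above $2C-g$. Then $\Pr[G]\ge1-g^2/(4C)$. Over the next $g/2$ ticks we may take $\lambda=O(1/g)$.

In the first two cases, $\lambda h^*\to\ln\frac1{1-\gamma}$. In all cases, any $w\to\infty$ consecutive ticks contain $(1+o(1))w$ uploads with probability $1-o(1)$. This remains true given $G$ whenever $\Pr[G]\ge1/2$.

**Lower bounds in (a) and (b).** A protocol may delay its output, so we may assume that $K=o(h)$ with $h$ still short. In the uniform case, choose $g$ with $h=o(g)$ and $g=o(\sqrt C)$. Choose $w$ with $K=o(w)$ and $w=o(h)$, and put $\ell=h-w$.

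Then $\lambda w\to0$, while $\gamma-1+e^{-\lambda\ell}$ stays above a positive constant. By (2), Assumption 2 holds with $\theta=o(1)$. With probability $1-o(1)$, the whole buffer lies in the window. Theorem 1(b) gives the recovery claim in (a). Uploads are last contacts, so Theorem 2(c) applies with $n=(1-o(1))K$ and gives (b).

**Lower bound in (c).** Take $\ell=0$ and $\theta=1/2$, and take $g=\lfloor\sqrt C\rfloor$ in the uniform case. Let $w$ be a small enough constant multiple of $h^*$ that $\lambda w\le\gamma/2$. Then $n=\Omega(h^*)$. Equation (3), together with $d/\epsilon^2\le h^*$, gives the claim.

**Upper bounds.** We check the hypotheses of Theorem 3. For (a), take $w=\max\{4K,\lceil\log^2C\rceil\}=o(h^*)$.

- *Exponential.* Take $A=[0,C]$. Then $q=\Theta(C)$ and $q'/q=e^{-w/C}(1-e^{-\ell/C})$. For (a), $\ell\sim(1+\zeta/2)h^*$ gives a limiting ratio above $\gamma$. For (c), $w=\ell\sim C\ln2$ gives the limiting ratio $1/4$.
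- *Half-normal.* Put $z'=(1-\zeta/4)z$ and $A=[\sigma z',\sigma z'+C/\ln C]$. Then $q=C^{1-(1-\zeta/4)^2+o(1)}$, and the hazard is $(1+o(1))z'/\sigma$ at all relevant ages. For (a), $\ell\sim(1+\zeta/2)h^*$ gives the limiting ratio $1-(1-\gamma)^{(1+\zeta/2)(1-\zeta/4)}>\gamma$. For (c), $w=\ell\sim\sigma\ln2/z'$ gives the limiting ratio $1/4$.
- *Uniform.* Let $\ell$ be a large constant multiple of $\sqrt{C\log C}$. For (a), $A=[2C-\ell,2C-\ell/2]$ gives $q'/q\ge1-2w/\ell\to1$. For (c), $w=\ell$ and $A=[2C-2\ell,2C-3\ell/2]$ give $q'/q\ge1/3$. In both cases $q=\Theta(\ell^2/C)$, which is a large enough multiple of $\log(m/\delta)$.

Finally, $\log^2m\,\log(2/\delta)=O(\log^3C)=o(h^*)$, so Theorem 3 gives the stated latencies and errors. ∎
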